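# IDENTIFIABILITY OF MULTIDIMENSIONAL ICA UNDER MEASURABLE MIXING OF TEMPORALLY DEPENDENT SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper treats blind separation of independent multidimensional processes from an instantaneous, time-invariant, noise-free mixture, when the mixing map is only known to be injective and measurable. We assume that the samples have mutually absolutely continuous laws, and that distinct values of a sample give distinct conditional laws to other samples. The dependence used in the second assumption must have maximal correlation below one, or else have a density and no common function. We prove that any two decompositions of such a mixture into independent processes have a common refinement, apart from one Gaussian process on which they differ by a linear map. It follows that the model is identifiable if and only if its components are irreducible and no two of them can be recoded as Gaussian processes with the same covariance function. Neither the number of components nor their dimensions need be known, and no smoothness or moments are required. For piecewise-stationary Gaussian sources with any nonzero common autoregressive correlation inside the domains, these are the conditions that Lahat, Cardoso and Messer found for local identifiability of linear mixtures.

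***Index Terms***— Multidimensional ICA, nonlinear ICA, identifiability, maximal correlation, joint block diagonalization

## 1. INTRODUCTION

This paper asks when independence determines the multidimensional components of a mixture. Lahat, Cardoso and Messer [1] answered the question locally, for linear mixtures and second-order statistics. Given components that are irreducible under joint block diagonalization (JBD), they found a single obstruction: two components with congruent covariance sequences can be rotated into each other. We show that, under a nondegeneracy assumption on the temporal dependence, this rotation of Gaussian components remains the only obstruction for arbitrary source laws and arbitrary injective measurable mixing.

For linear mixtures, global uniqueness of JBD is studied in [2, 3]. Gutch and Theis [4] proved that the irreducible independent subspaces of a random vector with finite covariance are unique outside its Gaussian part. Nonlinear mixtures of independent, identically distributed samples are not identifiable [5]. Hyvärinen and Morioka [6] showed that temporal dependence can restore identifiability, and their theory was extended by Hälvä et al. [7] and by Schell and Oberhauser [8]. These works give sufficient conditions for scalar sources, differentiable mixing and smooth densities. A necessary and sufficient condition is known for scalar Gaussian processes [9]. Subspaces are treated in [10], with an observed auxiliary variable and again under smoothness. We know of no earlier necessary and sufficient condition for nonlinear mixtures of general multidimensional processes.

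Our argument never differentiates the mixing map. Sec. 2 states the model and the assumptions. In Sec. 3 we construct a space of features on which two competing decompositions are related linearly, and we prove by a spectral-gap argument that these features carry all the temporal dependence. This leads to a structure theorem for any two decompositions (Theorem 1) and to the identifiability conditions (Theorem 2). Sec. 4 gives counter-examples and treats Gaussian and scalar sources.

Linearization in a feature space was proposed as an algorithm in [11]. The observation that the slowest feature of a product system depends on a single source underlies [12], and is related to the tensorization of maximal correlation [13]. The new step is Lemma 1, which shows that linearizing features exhaust the dependence. The linear analysis that follows it extends [4] to feature spaces of any dimension.

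## 2. PROBLEM FORMULATION

Let $\mathcal T$ be a finite or countable index set, and let $s_1,\dots,s_n$ be independent processes indexed by $\mathcal T$. Each takes values in a standard Borel space, such as $\mathbb R^{m_i}$, a finite alphabet or a separable Banach space. The observations are

$$x(t)=f\big(s_1(t),\dots,s_n(t)\big),\qquad t\in\mathcal T, \tag{1}$$

where $f$ is an injective measurable map into a standard Borel space $(E,\mathcal E)$.

Throughout, *the laws $\mu_t$ of $x(t)$ are assumed mutually absolutely continuous*. This holds for stationary sources, and for sources with positive densities. Functions and $\sigma$-fields on $E$ are taken modulo the common null sets, and "injective" means injective outside a null set.

A source can at best be recovered up to a *recoding*, that is, a time-invariant injective measurable map. We therefore identify $s_i$ with the $\sigma$-field $\mathcal A_i\subset\mathcal E$ generated by the $i$th coordinate of $f^{-1}$, and assume that each $\mathcal A_i$ is nontrivial. These $\sigma$-fields play the role of the projections in [1, 14]. For $\mathcal F\subset\mathcal E$, let $\widehat{\mathcal F}$ be the $\sigma$-field generated by all $h(x(t))$ with $t\in\mathcal T$ and $h$ measurable for $\mathcal F$.

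**Definition 1.** A *decomposition* of $x$ is a finite family of $\sigma$-fields $\mathcal B_j$ that generate $\mathcal E$ and for which the $\widehat{\mathcal B}_j$ are independent. A process is *irreducible* if it has no decomposition with two nontrivial members. Model (1) is *identifiable* if every member of every decomposition of $x$ is generated by a subfamily of $\mathcal A_1,\dots,\mathcal A_n$.

Decompositions correspond to the models of the form (1) that produce the law of $x$. Thus, in an identifiable model, a competing explanation can only permute, recode and merge the true sources.

We now describe the temporal dependence. A *context* is a pair $c=(t,F)$ with $F\subset\mathcal T\setminus\{t\}$. Write $X=x(t)$ and $Y=(x(u))_{u\in F}$. Let $\mathcal S_c\subset\mathcal E$ be generated by the functions $v\mapsto\mathbb E[h(Y)\mid X=v]$, with $h$ bounded.

**Definition 2.** A context is *admissible* if at least one of the following holds.

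(a) The maximal correlation $\sup\operatorname{Corr}(a(X),b(Y))$, over square-integrable $a$ and $b$, is less than one.

(b) The law of $(X,Y)$ has a density with respect to the product of its marginals, and no nonconstant function of $X$ is almost surely equal to a function of $Y$.

Let $\mathcal S$ be generated by the $\mathcal S_c$ of all admissible contexts. The process is *resolved* if $\mathcal S=\mathcal E$.

Any positive joint density satisfies (b), while (a) allows singular laws. Being resolved means that distinct states make distinct predictions. It is a property of the sources and does not depend on $f$.

Let $X_i,Y_i$ be the components of $X,Y$ in any decomposition $(\mathcal A_i)$. The pairs $(X_i,Y_i)$ are independent, so

$$\mathbb E\Big[\prod_i h_i(Y_i)\,\Big|\,X\Big]=\prod_i\mathbb E[h_i(Y_i)\mid X_i]. \tag{2}$$

Each factor on the right is measurable for both $\mathcal S_c$ and $\mathcal A_i$. Hence the $\sigma$-fields $\bar{\mathcal A}_i\triangleq\mathcal A_i\cap\mathcal S$ generate $\mathcal S$.

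## 3. LINEARIZATION OF THE MIXTURE

Fix two decompositions $(\mathcal A_i)$ and $(\mathcal B_j)$, and consider real $\mathcal S$-measurable functions modulo constants. A function $h$ is *additive* for the first decomposition if $h=\sum_i h_i$ with $h_i$ measurable for $\bar{\mathcal A}_i$. The terms are unique by property (A2) of Appendix A, and we put $P_ih=h_i$. The second decomposition defines operators $Q_j$ in the same way.

Consider the vector spaces that consist of functions additive for both decompositions and are invariant under all $P_i$ and $Q_j$. Let $\mathcal L$ be their sum, which is the largest such space. On $\mathcal L$, the two decompositions are two linear splittings. We shall show that $\mathcal L$ generates $\mathcal S$.

Call a probability $\nu$ on $\mathcal S$ *doubly product* if it is equivalent to the $\mu_t$ and each of the families $(\bar{\mathcal A}_i)$, $(\bar{\mathcal B}_j)$ is independent under $\nu$. Every $\mu_t$ is doubly product. Put $\mathcal L_\nu=\mathcal L\cap L^2(\nu)$, represented by centered functions. By (A2), $\mathcal L_\nu$ is invariant, and $P_i,Q_j$ act on it as conditional expectations, hence as orthogonal projections. By maximality of $\mathcal L$, the space $\mathcal L_\nu$ is closed.

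**Lemma 1.** *Let $\nu$ be doubly product. Let $M$ be a positive-semidefinite operator on $L^2(\mathcal S,\nu)$ whose norm on the centered functions is less than one. Suppose that, for each of the two decompositions, $M$ is a tensor product of bounded positive-semidefinite operators $M_i$ with $M_i1=1$. Then every function in the range of $M$ is $\sigma(\mathcal L_\nu)$-measurable.*

*Proof.* The powers of $M$ have the same closed range. We may thus assume that its norm on the centered functions is at most $1/4$.

Let $D$ be the conditional expectation onto $\sigma(\mathcal L_\nu)$, and let $D^\perp=I-D$. Since $\mathcal L_\nu=\bigoplus_iP_i\mathcal L_\nu$, property (A1) gives $D=\bigotimes_iD_i$, where $D_i$ is the conditional expectation onto $\sigma(P_i\mathcal L_\nu)$. Put

$$N=D^\perp MD^\perp,\qquad \eta=\|N\|,$$

and suppose that $\eta>0$.

For a set $\alpha$ of indices, let $L_\alpha$ be the tensor product, over $i\in\alpha$, of the centered subspaces of $L^2(\bar{\mathcal A}_i,\nu)$. The $L_\alpha$ form an orthogonal decomposition of $L^2(\mathcal S,\nu)$, and each is invariant under $M$ and $D$. On $L_\alpha$, the operator $N$ has the same norm as $M^{1/2}D^\perp M^{1/2}$. The $D_i$ are commuting projections, so on $L_\alpha$

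$$M^{1/2}D^\perp M^{1/2}\ \preceq\ \sum_{i\in\alpha}\Big(M_i^{1/2}(I-D_i)M_i^{1/2}\Big)\otimes\bigotimes_{k\in\alpha\setminus\{i\}}M_k .$$

The first factor of each term has norm $\|N|_{L_{\{i\}}}\|\le\eta$. Therefore

$$\|N|_{L_\alpha}\|\le|\alpha|\,4^{1-|\alpha|}\,\eta\le\eta/2\qquad\text{if }|\alpha|\ge2. \tag{3}$$

Also, $N$ vanishes on the constants.

Let $\mathcal W\neq0$ be the spectral subspace of $N$ for the interval $(\eta/2,\eta]$. By (3), $\mathcal W\subset\bigoplus_iL_{\{i\}}$, so its elements are additive for the first decomposition. It is invariant under each $P_i$, because the projection onto $L_{\{i\}}$ commutes with $N$.

The definition of $N$ is symmetric in the two decompositions, so the same conclusions hold for the second. By maximality, $\mathcal W\subset\mathcal L_\nu\subset\ker D^\perp$. Then $N$ vanishes on $\mathcal W$, a contradiction. Hence $N=0$, which gives $M^{1/2}D^\perp=0$ and $D^\perp M=0$. ∎

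**Lemma 2.** *For every admissible context $c$, there is a doubly product $\nu$ with $\mathcal S_c\subset\sigma(\mathcal L_\nu)$.*

*Proof.* Let $\pi$ be the law of $Y$. In case (a), take $\nu=\mu_t$ and define $K:L^2(\pi)\to L^2(\mathcal S,\nu)$ by $Kh=\mathbb E[h(Y)\mid X=\cdot\,]$. By (2), $K$ is a tensor product of conditional expectation operators for each decomposition. Lemma 1 applies to $M=KK^*$, whose closed range is that of $K$ and generates $\mathcal S_c$.

In case (b), let $\kappa(v,y)$ be the density of $(X,Y)$ with respect to $\mu_t\otimes\pi$. For each decomposition, $\kappa$ is the product of the corresponding densities of the pairs $(X_i,Y_i)$. The operator $J:L^2(\pi)\to L^2(\mu_t)$ with kernel $\sqrt\kappa$ is therefore a tensor product, and it is Hilbert–Schmidt.

A $\sigma$-field $\mathcal D$ contains $\mathcal S_c$ if and only if $\kappa$ is measurable for the product of $\mathcal D$ with the $\sigma$-field of $Y$. This holds if and only if the range of $J$ is $\mathcal D$-measurable. Applying this to $(X,Y)$ and to each $(X_i,Y_i)$, we may regard $J$ as a tensor product with values in $L^2(\mathcal S,\mu_t)$.

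Let $\lambda>0$ be the largest eigenvalue of the compact operator $JJ^*$. We recall the Perron–Frobenius argument. If $e$ is an eigenfunction for $\lambda$, so is $|e|$. If $e\ge0$ is such an eigenfunction and $B$ is its zero set, then

$$\langle J^*1_B,J^*e\rangle=\lambda\langle 1_B,e\rangle=0.$$

Thus $\mathbb P(X\in B\mid Y)\in\{0,1\}$ almost surely, and (b) forces $B$ to be null. Applying this to $|e|-e$ shows that every eigenfunction for $\lambda$ has a constant sign. So $\lambda$ is simple, with a normalized eigenfunction $e>0$.

By simplicity, for each decomposition, $e$ is the product of positive leading eigenfunctions of the tensor factors of $JJ^*$. Hence $\nu=e^2\mu_t$ is doubly product. The operator

$$Mh=\frac{JJ^*(eh)}{\lambda e}$$

on $L^2(\mathcal S,\nu)$ is unitarily equivalent to $JJ^*/\lambda$ and satisfies the hypotheses of Lemma 1.

Consequently $Jh/e$ is $\sigma(\mathcal L_\nu)$-measurable for all $h$. The kernel $\sqrt\kappa/e$ is then measurable for $\sigma(\mathcal L_\nu)$ in its first variable. Since $\int(\kappa/e^2)\,d\pi=e^{-2}$, so is $e$, and hence so is $\kappa$. ∎

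The problem is now linear. Its solution is the following theorem, proved in Appendix B. The process need not be resolved here.

**Theorem 1.** *Let the laws $\mu_t$ be mutually absolutely continuous, and let $\mu$ be one of them. Given two decompositions $(\mathcal A_i)$ and $(\mathcal B_j)$ of $x$, put $\mathcal C_{ij}=\bar{\mathcal A}_i\cap\bar{\mathcal B}_j$. There is a closed space $\mathcal H\subset L^2(\mathcal S,\mu)$ of centered functions, with orthogonal splittings*

$$\mathcal H=\bigoplus_i\mathcal H_i=\bigoplus_j\mathcal H'_j,\qquad \mathcal H_i\cap\mathcal H'_j=0,$$

*such that:*

1. *the variables $h(x(t))$, for $h\in\mathcal H$ and $t\in\mathcal T$, are jointly Gaussian;*
2. *this Gaussian family and the $\sigma$-fields $\widehat{\mathcal C}_{ij}$ are mutually independent;*
3. *$\bar{\mathcal A}_i=\sigma(\mathcal H_i)\vee\bigvee_j\mathcal C_{ij}$ and $\bar{\mathcal B}_j=\sigma(\mathcal H'_j)\vee\bigvee_i\mathcal C_{ij}$.*

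Call $s_i$ and $s_k$, $i\ne k$, *Gaussian-equivalent* if they have recodings in $\mathbb R^d$, $1\le d\le\infty$, that are Gaussian processes with the same covariance function.

**Theorem 2.** *Let the laws $\mu_t$ be mutually absolutely continuous, and let $x$ be resolved. Then model (1) is identifiable if and only if*

1. *every $s_i$ is irreducible, and*
2. *no two sources are Gaussian-equivalent.*

*Proof.* If some $s_i$ is reducible, splitting it gives a decomposition that violates Definition 1.

If $g_i,g_k$ are Gaussian recodings with the same covariance function, replace them by $y_\pm=(g_i\pm g_k)/\sqrt2$, as in [1, Sec. 4]. These processes are jointly Gaussian and uncorrelated, so we obtain a decomposition. The $\sigma$-field of $y_+$ is nontrivial and lies in $\mathcal A_i\vee\mathcal A_k$. If it contained one of $\mathcal A_i,\mathcal A_k$, it would contain both, and $y_+$ would determine the independent nonconstant process $y_-$. So the model is not identifiable.

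Conversely, assume both conditions, and apply Theorem 1 to any decomposition $(\mathcal B_j)$. Since $\mathcal S=\mathcal E$, the $\sigma$-fields $\sigma(\mathcal H_i),\mathcal C_{i1},\mathcal C_{i2},\dots$ decompose $s_i$. By irreducibility, one of them is $\mathcal A_i$ and the others are trivial. If $\mathcal H=0$, each $\mathcal B_j=\bigvee_i\mathcal C_{ij}$ is generated by a subfamily of the $\mathcal A_i$, as required.

Suppose that $\mathcal H\ne0$. By (A3) and the equivalence of the $\mu_t$, the formula

$$\langle h,C_{tu}h'\rangle=\operatorname{Cov}\big(h(x(t)),h'(x(u))\big) \tag{4}$$

defines bounded operators on $\mathcal H$, with $C_{tu}^*=C_{ut}$. By independence, they leave each $\mathcal H_i$ and each $\mathcal H'_j$ invariant.

If $\mathcal H_i\neq0$, then $\sigma(\mathcal H_i)=\mathcal A_i$. A nonzero proper closed invariant subspace of $\mathcal H_i$, together with its orthogonal complement, would split $s_i$ into two independent Gaussian processes. Hence there is no such subspace, and (A6) applies. Its first alternative is excluded by $\mathcal H_i\cap\mathcal H'_j=0$.

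Thus, for some $i\neq k$, an isometry $U$ of $\mathcal H_i\ne0$ onto $\mathcal H_k$ commutes with all $C_{tu}$. An orthonormal basis $(h_a)$ of $\mathcal H_i$ and its image $(Uh_a)$ recode $s_i$ and $s_k$ as Gaussian processes with the same covariance function. This contradicts condition 2. ∎

## 4. DISCUSSION

Theorem 1 has the form of de Rham's decomposition theorem [15], with the Gaussian process in place of the Euclidean factor. It also gives partial identifiability. In a resolved mixture, an irreducible source with no Gaussian recoding lies within a single member of every decomposition, whatever the other sources are.

For Gaussian sources, both conditions of Theorem 2 reduce to linear algebra. The two corollaries below are proved in Appendix C. A family of matrices is *JBD-irreducible* if no common invertible congruence makes it block diagonal with two blocks.

**Corollary 1.** *Let $\boldsymbol s=(s_1,\dots,s_n)$ be a zero-mean Gaussian process in $\mathbb R^m$, with block-diagonal covariances $\boldsymbol R(t,u)=\mathbb E\,\boldsymbol s(t)\boldsymbol s(u)^\dagger$. Assume that $(\boldsymbol s(t),\boldsymbol s(u))$ is nonsingular for $t\ne u$, and that no nonzero vector is annihilated by all $\boldsymbol R(u,t)\boldsymbol R(t,t)^{-1}$, $t\ne u$. Then model (1) is identifiable if and only if each family $\{\boldsymbol R_{ii}(t,u)\}_{t,u}$ is JBD-irreducible and there are no $i\ne k$ and invertible $\boldsymbol M$ with*

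$$\boldsymbol R_{kk}(t,u)=\boldsymbol M\boldsymbol R_{ii}(t,u)\boldsymbol M^\dagger\qquad\forall t,u. \tag{5}$$

For instance, take the domains $\mathcal D_q$ and the positive-definite covariances $\boldsymbol R_S^{(q)}$ of [1], with at least two samples in some domain. For $|a|<1$, let

$$\boldsymbol R(t,u)=a^{|t-u|}\boldsymbol R_S^{(q)}\qquad t,u\in\mathcal D_q,$$

with independence across domains. For every $a\ne0$, Corollary 1 applies and (5) becomes [1, Eq. (13)]. The conditions of [1] then characterize global identifiability under all injective measurable mixings.

Two counter-examples show that the assumptions on the dependence cannot be omitted. First, take $a=0$ above, which is the model of [1], with $n\ge2$. Multiplying $s_1(t)$ by the sign of an entry of $s_2(t)$ preserves the law of the sources. This unresolved model is never identifiable under measurable mixing.

Second, let $\varepsilon_1,\varepsilon_2$ be independent sequences of independent fair signs, and put $s_i(t)=(\varepsilon_i(t),\varepsilon_i(t-1))$. Distinct states give distinct conditional laws to the neighbouring samples, but those contexts are not admissible. The entrywise product $s_1s_2$, together with $s_2$, is another decomposition. Each of its members is independent of $s_1$, and there is no Gaussian factor. Theorem 1 would thus fail if all contexts were allowed.

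As an example covered by (a), let the stationary source $s_i$ keep its value with probability $r_i\in(0,1)$ at each step, and otherwise draw a fresh value from any nondegenerate law. Its transition operator multiplies centered functions by $r_i$. The mixture has one-step maximal correlation $\max_ir_i$ and is resolved. Each source is irreducible, since a product of centered functions of two independent factors would be multiplied by $r_i^2$. No source has a Gaussian recoding, since consecutive samples coincide with probability strictly between zero and one. The model is therefore identifiable on any state spaces, even if all sources have the same law.

For smooth densities, irreducible decompositions exist, and the one-dimensional case takes a simple form.

**Corollary 2.** *Let each $s_i$ take values in a connected open subset of $\mathbb R^{m_i}$. Assume that its pairs $(s_i(t),s_i(u))$, $t\ne u$, have positive $C^1$ densities, and that it is resolved by the contexts $(t,\{u\})$. Then every decomposition of $x$ has at most $\sum_im_i$ nontrivial members, so a decomposition into irreducible components exists. If all $m_i=1$, model (1) is identifiable if and only if no two sources are strictly monotone transforms of Gaussian processes with the same covariance function.*

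A scalar source with such densities is resolved if the mixed derivative of one of its pair log-densities is continuous and never zero. This is the uniform dependence of [6]. In that setting, Corollary 2 replaces the exclusion of quasi-Gaussian sources by an exact condition.

Our results concern the law of the observations, and give neither an algorithm nor a finite-sample bound. We do not know whether Theorem 1 persists when the density requirement is removed from Definition 2(b).

## A. PROPERTIES OF INDEPENDENCE AND OF GAUSSIAN SPACES

We collect the standard facts used in the proofs.

**(A1)** Let $\mathcal F_i$ be finitely many independent $\sigma$-fields, and let $\mathcal F_i^0\subset\mathcal F_i$. On $L^2(\bigvee_i\mathcal F_i)=\bigotimes_iL^2(\mathcal F_i)$, the conditional expectation onto $\bigvee_i\mathcal F_i^0$ is the tensor product of those onto the $\mathcal F_i^0$. In particular, $\bigvee_i\mathcal F_i^0=\bigvee_i\mathcal F_i$ implies $\mathcal F_i^0=\mathcal F_i$ for all $i$.

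**(A2)** If a finite sum of independent variables is constant, or square integrable, then so is each term.

**(A3)** Limits in probability of jointly Gaussian variables are jointly Gaussian, and the convergence holds in $L^2$ [16, Ch. 1].

**(A4)** If closed subspaces $G,G'$ of a centered Gaussian Hilbert space satisfy $G\cap G'=0$, then $\sigma(G)\cap\sigma(G')$ is trivial. Indeed, for $r\geq1$, the $r$th Wiener chaos kernel of a square-integrable variable measurable for both lies in $G^{\otimes r}\cap G'^{\otimes r}$ [16, Ch. 4]. Its contraction with any $r-1$ vectors lies in $G\cap G'$, so the kernel is zero.

**(A5)** For two equivalent Gaussian measures on $\mathbb R^d$, $d\le\infty$, the log-density of one with respect to the other lies in the sum of the Wiener chaoses of order at most two [17, Sec. 6.4].

**(A6)** *(Schur's lemma; compare [1, Lemma 1].)* Let a family of bounded operators on a real Hilbert space be closed under adjoints. Let it preserve the summands of two finite orthogonal splittings $\bigoplus_i\mathcal H_i=\bigoplus_j\mathcal H'_j$ of that space. Suppose that no $\mathcal H_i$ has a nonzero proper closed invariant subspace. Then either each $\mathcal H_i$ lies in some $\mathcal H'_j$, or, for some $i\ne k$, an isometry of $\mathcal H_i\ne0$ onto $\mathcal H_k$ commutes with the family.

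To see this, denote the projections by $P_i,Q_j$. By the spectral theorem, a self-adjoint operator on $\mathcal H_i$ that commutes with the family is scalar. If $U=P_kQ_jP_i\ne0$ with $i\ne k$, then $U^*U$ and $UU^*$ are positive scalars on $\mathcal H_i$ and $\mathcal H_k$, so a multiple of $U$ is the isometry. Otherwise, each $Q_j$ restricts to $0$ or $I$ on each $\mathcal H_i$.

## B. THE GAUSSIAN FACTOR

The next lemma is a variant of the multivariate Darmois–Skitovich theorem [18] that requires neither finite dimension nor moments. The identity in its proof is the one by which Harrison [19] showed that the center of a nondegenerate cubic form is commutative.

**Lemma 3.** *Let $(P_i)$ and $(Q_j)$ be the projections of two finite direct-sum splittings of a real vector space $V$. Let $Z$ be a linear map from $V$ to real random variables. Suppose that the families $Z(P_iV)$ are independent, and that the families $Z(Q_jV)$ are independent. Then $Z(g)$ is Gaussian, possibly constant, for every $g\in\sum_{i,j}[P_i,Q_j]V$.*

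*Proof.* Write $g=\sum_{i,j}[P_i,Q_j]a_{ij}$. Let $W$ be the finite-dimensional span of $g$, the $a_{ij}$, and their images under products of at most two projections. On a small ball about $0$ in $W$, the continuous logarithms

$$\psi(w)=\log\mathbb Ee^{\mathrm iZ(w)},\qquad\psi_i(w)=\log\mathbb Ee^{\mathrm iZ(P_iw)}$$

are defined, and $\psi=\sum_i\psi_i$. The function $\psi_i$ is constant along $W\cap\ker P_i$. Hence, whenever $a,b,P_ia,P_ib\in W$,

$$\partial_{P_ia}\partial_b\psi=\partial_a\partial_b\psi_i=\partial_a\partial_{P_ib}\psi$$

in the sense of distributions. The same holds for each $Q_j$.

Thus a projection can be moved between the arguments of $\Theta(a,b,c)=\partial_a\partial_b\partial_c\psi$. For $P=P_i$, $Q=Q_j$ and $a=a_{ij}$,

$$\Theta(PQa,g,g)=\Theta(Qa,Pg,g)=\Theta(a,Pg,Qg)=\Theta(Pa,g,Qg)=\Theta(QPa,g,g).$$

Summing over $i,j$ gives $\partial_g^3\psi=0$. By mollification and continuity, $\tau\mapsto\psi(\tau g)$ is a polynomial of degree at most two near $0$. The characteristic function of $Z(g)$ therefore agrees near $0$ with a Gaussian one. This determines all moments, and so the law is Gaussian. ∎

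*Proof of Theorem 1.* Let $\nu$ be doubly product. The common kernel of the commutators $[P_i,Q_j]$ on $\mathcal L_\nu$ is

$$\mathcal K_\nu=\bigoplus_{i,j}\big(P_i\mathcal L_\nu\cap Q_j\mathcal L_\nu\big).$$

Indeed, each summand is annihilated by all commutators. Conversely, if $h$ is annihilated, then $h=\sum_{i,j}P_iQ_jh$ with $P_iQ_jh=Q_jP_ih$.

The space $\mathcal K_\nu$ is invariant, and its elements are measurable for $\mathcal C\triangleq\bigvee_{i,j}\mathcal C_{ij}$. Its orthogonal complement $\mathcal H_\nu$ in $\mathcal L_\nu$ is also invariant. Since the commutators are skew-adjoint,

$$\mathcal H_\nu=\overline{\textstyle\sum_{i,j}[P_i,Q_j]\mathcal L_\nu}=\overline{\textstyle\sum_{i,j}[P_i,Q_j]\mathcal H_\nu}, \tag{6}$$

with closures in $L^2(\nu)$. Define $\mathcal H=\mathcal H_\mu$, $\mathcal H_i=P_i\mathcal H$ and $\mathcal H'_j=Q_j\mathcal H$. Then $\mathcal H_i\cap\mathcal H'_j\subset\mathcal H\cap\mathcal K_\mu=0$.

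*Statement 1.* Choose representatives of the elements of $\mathcal L$ linearly. Apply Lemma 3 to the space $V$ of finitely supported families $(h_t)_{t\in\mathcal T}$ in $\mathcal L$, with coordinatewise projections and

$$Z\big((h_t)\big)=\sum_th_t(x(t)).$$

Its hypotheses hold because both families are decompositions. Hence the variables $g(x(t))$, for $g\in\sum_{i,j}[P_i,Q_j]\mathcal L$, are jointly Gaussian. Convergence in $L^2(\nu)$ implies convergence in probability under each $\mu_t$. By (6) and (A3), joint Gaussianity extends to $\mathcal H_\nu$ for every doubly product $\nu$, and in particular to $\mathcal H$.

*Statement 3.* We have just seen that the elements of $\mathcal H_\nu$ are square integrable under $\mu$. So $\mathcal H_\nu\subset\mathcal L_\mu$ and $[P_i,Q_j]\mathcal H_\nu\subset\mathcal H$, modulo constants. By (6), $\sigma(\mathcal H_\nu)\subset\sigma(\mathcal H)$. Therefore $\sigma(\mathcal L_\nu)\subset\mathcal C\vee\sigma(\mathcal H)$ for every $\nu$, and Lemma 2 gives

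$$\mathcal S=\mathcal C\vee\sigma(\mathcal H).$$

The $\sigma$-fields $\sigma(\mathcal H_i)\vee\bigvee_j\mathcal C_{ij}\subset\bar{\mathcal A}_i$ thus generate $\mathcal S$. By (A1), each inclusion is an equality. The argument for $\bar{\mathcal B}_j$ is the same.

*Statement 2.* Let $G$ be the Gaussian Hilbert space spanned by the centered variables $h(x(t))-\mathbb Eh(x(t))$, for $h\in\mathcal H$ and $t\in\mathcal T$. Define $G_i$ and $G'_j$ similarly from $\mathcal H_i$ and $\mathcal H'_j$. These give two orthogonal splittings of $G$.

For each $t$, the map $h\mapsto h(x(t))-\mathbb Eh(x(t))$ is continuous by (A3). It intertwines $P_i,Q_j$ with the projections onto $G_i,G'_j$. By (6), the ranges of the commutators of these projections span a dense subspace of $G$. A vector in $G_i\cap G'_j$ is orthogonal to all these ranges, so $G_i\cap G'_j=0$.

Let $U_{ij}$ be bounded and $\widehat{\mathcal C}_{ij}$-measurable, hence measurable for both $\widehat{\mathcal A}_i$ and $\widehat{\mathcal B}_j$. Apply (A1) first to $\sigma(G_i)\subset\widehat{\mathcal A}_i$ and then to $\sigma(G'_j)\subset\widehat{\mathcal B}_j$. This gives

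$$\mathbb E\Big[\prod_{i,j}U_{ij}\,\Big|\,\sigma(G)\Big]=\prod_i\mathbb E\Big[\prod_jU_{ij}\,\Big|\,\sigma(G)\Big]=\prod_{i,j}\mathbb E[U_{ij}\mid\sigma(G)].$$

By (A1) again, the $(i,j)$ factor is measurable for both $\sigma(G_i)$ and $\sigma(G'_j)$. By (A4), it equals $\mathbb EU_{ij}$. This proves the mutual independence. ∎

## C. SOURCES WITH POSITIVE DENSITIES

The corollaries rest on the fact that every decomposition inherits the regularity of the densities.

**Lemma 4.** *Suppose that each pair $(x(t),x(u))$, $t\ne u$, has a positive density $\kappa_{tu}$ with respect to $\mu_t\otimes\mu_u$, and that these contexts resolve $x$. Then each member of any decomposition is generated by functions of the form*

$$\ell_{y,y'}=\log\kappa_{tu}(\cdot,y)-\log\kappa_{tu}(\cdot,y'), \tag{7}$$

*where $y$ and $y'$ may be taken outside any prescribed null set.*

*Proof.* Fix $t\ne u$, write $\kappa=\kappa_{tu}$, and draw $Y^0,Y^1,\dots$ independently from $\mu_u$. For bounded $h$, the law of large numbers gives, almost surely and for almost every $v$,

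$$\frac1R\sum_{r=1}^Rh(Y^r)\exp\ell_{Y^r,Y^0}(v)\ \longrightarrow\ \frac{\mathbb E[h(x(u))\mid x(t)=v]}{\kappa(v,Y^0)}.$$

Take $h=1$ and the indicators of a countable generating algebra. It follows that, almost surely, the functions $\ell_{Y^r,Y^0}$ generate a $\sigma$-field containing $\mathcal S_{(t,\{u\})}$.

Given a decomposition $(\mathcal B_j)$, let $Y^{r,j}$ be $Y^0$ with its $j$th component replaced by that of $Y^r$. This point also has law $\mu_u$. The density $\kappa$ is a product over the components, so almost surely $\ell_{Y^{r,j},Y^0}$ is $\mathcal B_j$-measurable and

$$\ell_{Y^r,Y^0}=\sum_j\ell_{Y^{r,j},Y^0}.$$

As $t,u,r,j$ vary, these terms generate $\mathcal E$. The claim follows from (A1). ∎

Since $f$ is injective, we may take it to be the identity in both of the following proofs.

*Proof of Corollary 1.* The conditional mean of $\boldsymbol s(u)$ given $\boldsymbol s(t)=v$ is $\boldsymbol R(u,t)\boldsymbol R(t,t)^{-1}v$. Hence the pairs resolve $\boldsymbol s$, and necessity follows from Theorem 2.

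For sufficiency, note that the functions (7) are affine. By Lemma 4, any decomposition is generated by a splitting of the space of linear forms, which is orthogonal in $L^2(\mu)$. The operators (4) on this space preserve that splitting and the splitting given by the sources. JBD-irreducibility allows us to apply (A6). Its second alternative gives (5), which is excluded. Its first alternative says that each member of the decomposition is generated by a subfamily of the sources. ∎

*Proof of Corollary 2.* The marginal density of the first variable cancels in (7), so these functions are $C^1$. A nonconstant $C^1$ function on a connected open set has a nonzero gradient somewhere. Under a positive density, its law therefore has a nonzero absolutely continuous part.

By Lemma 4, a decomposition with $p$ nontrivial members provides $p$ independent functions of this kind. Their joint law has a nonzero absolutely continuous part in $\mathbb R^p$. It is also carried by a $C^1$ image of an open subset of $\mathbb R^m$, where $m=\sum_im_i$. Thus $p\le m$, and a decomposition with maximal $p$ has irreducible members.

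The same argument, applied to a single scalar source, shows that it is irreducible. By Theorem 2, it remains to describe a Gaussian recoding $g$ of such a source.

Let $\Gamma$ be the closed linear span of the constants and the coordinates of $g$. By (A5), $\log\kappa_{tu}(v,y)$ is a function of $v$, plus a function of $y$, plus a term that belongs to $\Gamma$ for almost every $y$. So the functions (7) that generate the source can be taken in $\Gamma$.

Any two of them are proportional modulo constants, since a nonsingular bivariate Gaussian law cannot be carried by a $C^1$ curve. Hence one $C^1$ function $\ell\in\Gamma$ generates the source. An element of $\Gamma$ uncorrelated with $\ell$ is independent of it, and is therefore constant. Thus every coordinate of $g$ is an affine function of $\ell$.

Finally, $\ell$ is injective outside a null set. If it were not monotone, Sard's theorem would give a regular value attained twice. Two disjoint intervals would then be mapped diffeomorphically onto the same interval, which is impossible. Nor can $\ell$ be constant on an interval. So $\ell$ is strictly monotone. For two Gaussian-equivalent sources, a pair of corresponding nonconstant coordinates now gives the required monotone transforms. ∎

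## D. REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[2] H. W. Gutch, T. Maehara, and F. J. Theis, "Second order subspace analysis and simple decompositions," in *Proc. LVA/ICA*, 2010, vol. 6365 of *LNCS*, pp. 370–377.

[3] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111, 2020.

[4] H. W. Gutch and F. J. Theis, "Uniqueness of linear factorizations into independent subspaces," *J. Multivariate Anal.*, vol. 112, pp. 48–62, 2012.

[5] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, pp. 429–439, 1999.

[6] A. Hyvärinen and H. Morioka, "Nonlinear ICA of temporally dependent stationary sources," in *Proc. AISTATS*, 2017.

[7] H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, E. Gassiat, and A. Hyvärinen, "Disentangling identifiable features from noisy data with structured nonlinear ICA," in *Proc. NeurIPS*, 2021.

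[8] A. Schell and H. Oberhauser, "Nonlinear independent component analysis for discrete-time and continuous-time signals," *Ann. Statist.*, vol. 51, 2023, arXiv:2102.02876.

[9] H. Hälvä, J. So, R. E. Turner, and A. Hyvärinen, "Identifiable feature learning for spatial data with nonlinear ICA," in *Proc. AISTATS*, 2024, arXiv:2311.16849.

[10] A. Setlur, B. Póczos, and A. W. Black, "Nonlinear ISA with auxiliary variables for learning speech representations," in *Proc. Interspeech*, 2020.

[11] S. Harmeling, A. Ziehe, M. Kawanabe, and K.-R. Müller, "Kernel-based nonlinear blind source separation," *Neural Comput.*, vol. 15, pp. 1089–1124, 2003.

[12] H. Sprekeler, T. Zito, and L. Wiskott, "An extension of slow feature analysis for nonlinear blind source separation," *J. Mach. Learn. Res.*, vol. 15, pp. 921–947, 2014.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, pp. 100–113, 1975.

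[14] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proc. ICASSP*, 1998.

[15] J.-H. Eschenburg and E. Heintze, "Unique decomposition of Riemannian manifolds," *Proc. Amer. Math. Soc.*, vol. 126, pp. 3075–3078, 1998.

[16] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[17] V. I. Bogachev, *Gaussian Measures*, American Mathematical Society, 1998.

[18] S. G. Ghurye and I. Olkin, "A characterization of the multivariate normal distribution," *Ann. Math. Statist.*, vol. 33, pp. 533–541, 1962.

[19] D. K. Harrison, "A Grothendieck ring of higher degree forms," *J. Algebra*, vol. 35, pp. 123–138, 1975.
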